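\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}

\usepackage{bm}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Sequential Retrieval in Dense Associative Memory:\\
A Short Proof of the Effective Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the effective single-unit dynamics of the $n$-body
asymmetric dense associative memory, $n\ge3$, which Mishima, Sakata and Mimura
obtained by generating functional analysis. When a trajectory is frozen and the
patterns are revealed in their stored order, the crosstalk at each neuron is a
martingale. This bounds the probability of the trajectory by a product of
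single-unit probabilities, up to a small error per neuron, and the upper bound
alone determines the dynamics. The proof uses no response functions, no saddle
point and no assumption that a single pattern stays condensed. It yields the
Gaussian noise with its full temporal covariance, the absence of retarded
self-interaction, and the closed recursion for the overlap. We also prove that
the normalized storage capacity is strictly decreasing in $n$.
\end{abstract}

\maketitle

\section{Introduction}

An associative memory keeps patterns in its couplings and recovers them through
its own dynamics. In the Hopfield model \cite{hopfield} the couplings are
pairwise and symmetric, and recall means approaching a fixed point. Two changes
to this design concern us. Interactions among $n$ neurons raise the number of
patterns that $N$ neurons can hold to order $N^{n-1}$ \cite{newman,krotov}.
Couplings that link each pattern to its successor make the network step through
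a sequence \cite{sompolinsky,during}.

For the network with both features, Chaudhry \textit{et al.} estimated the
capacity for error-free recall \cite{chaudhry}. Mishima, Sakata and Mimura
\cite{msm} then determined its dynamics at a load proportional to $N^{n-1}$,
adapting the generating functional analysis (GFA) of the symmetric model
\cite{mimura}. Their main result is that, for $n\ge3$, a neuron behaves as a
single unit driven by a signal and by colored Gaussian noise, with no feedback
from its own past. The overlap therefore obeys a scalar recursion of
Amari--Maginu type \cite{amari}.

That derivation assumes that one pattern is condensed at each time. It truncates
a cumulant expansion inside a Fourier integral and then takes a saddle point in
five families of order parameters and their conjugates. We know of no other
derivation of the full single-unit process, and of no rigorous one.

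In this paper we prove the result from two lemmas and an induction on time. The
first lemma bounds the probability that $N$ martingales all end in prescribed
boxes. The second is a Chernoff bound that computes their covariance for all
trajectories at once. The only external results are standard, chiefly the
martingale central limit theorem.

Several of the ideas have precedents. Averaging the disorder along a fixed
trajectory and estimating the result on the exponential scale is the method of
Ben Arous and Guionnet \cite{bag}, which Moynot and Samuelides brought to
discrete time \cite{moynot}. Closest to our argument is the multiplicative
comparison of path laws by Dembo, Lubetzky and Zeitouni \cite{dlz}; see
Ref.~\cite{touboul} for a review. These works rely on independent couplings,
whereas here each pattern serves as both an input and an output. We replace
independence by the backward induction used for parallel repetition of
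interactive proofs \cite{babai,goldreich}. Union bounds over network states, as
in our second lemma, are familiar from Newman's work \cite{newman}. That the
shift makes the output of each term independent of its input is already the
explanation offered in Ref.~\cite{msm}.

Section~\ref{sec:model} defines the network and the effective process.
Section~\ref{sec:analysis} states the two lemmas and the bound on the path
probability. Section~\ref{sec:result} gives the main result and its consequences
for the capacity, and Sec.~\ref{sec:conclusion} concludes. The proof is in
Appendices~\ref{app:A} and~\ref{app:B}. Appendix~\ref{app:C} treats an
individual neuron when the external field varies from site to site, and
Appendix~\ref{app:D} treats large $n$.

\section{Model}
\label{sec:model}

\subsection{Update rule}

Fix $n\ge3$ and $\alpha>0$, and put $p=n-1$. The network stores $M$ patterns
$\bm\xi^0,\dots,\bm\xi^{M-1}\in\{\pm1\}^N$, where $M/N^p\to\alpha$. Their entries
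are independent uniform signs, and pattern indices are taken modulo $M$. For a
state $\bm\sigma\in\{\pm1\}^N$, let
\begin{align}
m^\mu(\bm\sigma)=\frac1N\sum_{j}\xi_j^\mu\sigma_j,\quad
u_i^\mu(\bm\sigma)=n\Bigl(\frac1N\sum_{j\ne i}\xi_j^\mu\sigma_j\Bigr)^{p}.
\end{align}
All neurons are updated together by $S_i^{(t+1)}=\sgn h_i^{(t)}$, where
$\sgn 0=1$ and
\begin{align}
h_i^{(t)}=\sum_{\mu=0}^{M-1}\xi_i^{\mu+1}u_i^\mu(\bm S^{(t)})+\theta_i^{(t)}.
\label{eq:field}
\end{align}
The external fields $\theta_i^{(t)}$ are arbitrary real numbers and may depend on
$N$. The initial state is a noisy cue for $\bm\xi^0$: the pairs
$(S_i^{(0)},\xi_i^0)$ are independent, have a common fixed law, and are
independent of the other patterns.

Fix a time horizon $T$ and one further pattern index $\nu$. The \emph{history} of
site $i$ is
\begin{align}
X_i=\bigl(S_i^{(0)},\dots,S_i^{(T)};\ \xi_i^0,\dots,\xi_i^T,\xi_i^\nu\bigr).
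\end{align}
It takes at most $2^{2T+3}$ values. The spare index $\nu$ will let us show that
no other pattern condenses.

\subsection{Effective single-unit process}

For standard Gaussians $Z,Z'$ with correlation $q$, put $W(q)=\EE[(ZZ')^p]$.
Wick's formula gives
\begin{align}
W(q)=\sum_{\substack{0\le k\le p\\ p-k\ \mathrm{even}}}
\binom pk^2k!\,\bigl[(p-k-1)!!\bigr]^2q^k,
\label{eq:W}
\end{align}
with $(-1)!!=1$. This is the polynomial of Ref.~\cite{msm}, and
$W(1)=(2n-3)!!$.

\begin{dfn}[Effective process]
At site $i$, draw $S^{(0)}$ and the entries $\xi^\mu$ as in the network. Draw
independently a centered Gaussian vector $v$ with covariance $R$, and set
\begin{align}
S^{(t+1)}=\sgn\bigl[\xi^{t+1}n(m^{(t)})^{p}+v^{(t)}+\theta_i^{(t)}\bigr].
\label{eq:effective}
\end{align}
Write $P_i$ for the law of the resulting history and $\langle\cdot\rangle_i$ for
its average. The parameters are determined by
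\begin{gather}
m^{(t)}=\frac1N\sum_i\langle\xi^tS^{(t)}\rangle_i,\quad
q^{(t,t')}=\frac1N\sum_i\langle S^{(t)}S^{(t')}\rangle_i,\notag\\
R^{(t,t')}=n^2\alpha\,W(q^{(t,t')}).
\label{eq:parameters}
\end{gather}
\end{dfn}

The definition is recursive, since the parameters up to time $t$ fix the process
up to time $t+1$. The matrix $R$ is positive semidefinite: it is $n^2\alpha$
times the Gram matrix of the variables $Z_t^p$, where $Z$ is Gaussian with
covariance $q$. Its diagonal is always $R_0=n^2\alpha(2n-3)!!$. Since $S^{(t)}$
is independent of $\xi^\mu$ for $\mu\ne t$,
\begin{align}
\langle\xi^\mu S^{(t)}\rangle_i=0\qquad(\mu\ne t).
\label{eq:orthogonal}
\end{align}

\section{Analysis}
\label{sec:analysis}

\subsection{Frozen trajectories}

To estimate the probability of a given trajectory, we substitute it for
$\bm S^{(t)}$ in Eq.~\eqref{eq:field} and ask whether the fields have the right
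signs. After the substitution, the weight $u_i^\mu$ depends on $\bm\xi^\mu$ only,
and it multiplies the next sign $\xi_i^{\mu+1}$. The crosstalk at each site is
thus a martingale in $\mu$. The weights couple the $N$ martingales, but the first
lemma shows that this cannot help them to reach their targets.

A \emph{box} is a product of intervals, bounded or not, and $B^\delta$ is the
closed $\delta$-neighborhood of $B$ in the maximum norm. A sequence
$w^1,\dots,w^L\in\RR^d$ is \emph{$(\Sigma,\delta)$-admissible} if all entries of
the $w^k$ and of $\sum_kw^k(w^k)^\top-\Sigma$ are at most $\delta$ in absolute
value.

\begin{lem}
\label{lem:product}
Fix $\eta>0$ and $d$ positive variances. There is $\delta>0$ such that the
following holds for all $N$ and $L$, and for every centered Gaussian
$v\in\RR^d$ with these variances, whose covariance we call $\Sigma$. Let
$\zeta_i^k$ $(i\le N,\ k\le L)$ be independent uniform signs, and let each
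$w_i^k\in\RR^d$ be a function of the signs $\zeta_j^l$ with $l<k$, $j\le N$. For
any boxes $B_i$, the probability that, for every $i$, the sequence $(w_i^k)_k$ is
$(\Sigma,\delta)$-admissible and $\sum_k\zeta_i^kw_i^k\in B_i^\delta$ is at most
\begin{align}
\prod_{i=1}^N\bigl[\PP(v\in B_i)+\eta\bigr].
\end{align}
\end{lem}

\subsection{Disorder average and path probability}

The second lemma supplies the covariance. It holds for all states at once, so it
applies to the states that the dynamics selects.

\begin{lem}
\label{lem:cov}
For every $\delta>0$ there is $\kappa>0$ such that, for all large $N$ and any set
$I$ of pattern indices, the following has probability at least $1-e^{-N}$. For
all sites $i$ and all states $\bm\sigma,\bm\sigma'$ satisfying
$|m^\mu(\bm\sigma)|,|m^\mu(\bm\sigma')|\le\kappa$ for every $\mu\in I$,
\begin{align}
\Bigl|\sum_{\mu\in I}u_i^\mu(\bm\sigma)u_i^\mu(\bm\sigma')
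-\frac{n^2|I|}{N^p}W\Bigl(\frac{\bm\sigma\cdot\bm\sigma'}N\Bigr)\Bigr|\le\delta.
\label{eq:cov}
\end{align}
\end{lem}

Let $\mathcal E_\kappa$ be the event that, for all $t,t'<T$ and all $\mu\ne t$,
\begin{gather}
|m^t(\bm S^{(t)})-m^{(t)}|\le\kappa,\qquad |m^\mu(\bm S^{(t)})|\le\kappa,\notag\\
|\bm S^{(t)}\cdot\bm S^{(t')}/N-q^{(t,t')}|\le\kappa.
\label{eq:good}
\end{gather}
This event involves only times before $T$. The two lemmas combine into a bound on
histories that include time $T$.

\begin{prop}
\label{prop:path}
Fix $T\ge1$ and $\eta>0$. There is $\kappa>0$ such that, for all large $N$, all
external fields and all $\nu$, there is an event $\mathcal L$ of probability at
least $1-e^{-N}$ with
\begin{align}
\PP\bigl(\mathcal E_\kappa,\ \mathcal L,\ X_i=x_i\ \text{for all }i\bigr)
\le\prod_{i=1}^N\bigl[P_i(x_i)+\eta\bigr]
\label{eq:path}
\end{align}
for all histories $x_1,\dots,x_N$.
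\end{prop}

The lemmas and the proposition are proved in Appendix~\ref{app:A}.

\begin{remark}
The shift of the pattern index is needed for Lemma~\ref{lem:product}. In the
symmetric model, $u_i^\mu$ multiplies an entry of the same pattern $\bm\xi^\mu$,
so the weights are not known one step ahead. The condition $n\ge3$ is used only
in the proof of Lemma~\ref{lem:cov}.
\end{remark}

\section{Main Results}
\label{sec:result}

\subsection{Effective dynamics without retarded self-interaction}

No lower bound is needed to go with Eq.~\eqref{eq:path}. A set of histories that
is exponentially unlikely for independent units remains so for the network once
$\eta$ is small. This gives the main result.

\begin{prop}
\label{prop:main}
Let $n\ge3$ and fix $T\ge0$.

(i) For every $\epsilon>0$ there is $c>0$ such that, for all large $N$, all
external fields, all $\nu$, and all functions $f_i$ with values in $[-1,1]$,
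\begin{align}
\PP\Bigl(\Bigl|\frac1N\sum_{i=1}^N
\bigl[f_i(X_i)-\langle f_i\rangle_i\bigr]\Bigr|>\epsilon\Bigr)\le e^{-cN}.
\label{eq:main}
\end{align}

(ii) If the external fields are bounded uniformly in $N$, then for every function
$f$ of $S^{(0)},\dots,S^{(T)}$ and $\xi^0,\dots,\xi^T$,
\begin{align}
\max_i\bigl|\EE f(X_i)-\langle f\rangle_i\bigr|\to0.
\end{align}
\end{prop}

The proof is in Appendix~\ref{app:B}. Part (ii) is Proposition~2 of
Ref.~\cite{msm}, stated for the network itself. Each neuron follows
Eq.~\eqref{eq:effective}, which contains no earlier value of its own spin.
Part (i) adds that the order parameters are self-averaging. Together with
Eq.~\eqref{eq:orthogonal} and a union bound over $\nu$, it also gives
$\max_{\mu\ne t}|m^\mu(\bm S^{(t)})|\to0$ in probability. Thus the absence of a
second condensed pattern is a conclusion and not a hypothesis.

\subsection{Closed recursion for the overlap}

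Set $\theta_i^{(t)}=0$ and define the loading rate $\alpha'=(2n-3)!!\,\alpha$.
Multiply Eq.~\eqref{eq:effective} by $\xi^{t+1}$ and average. Since $v^{(t)}$ is
centered Gaussian with variance $R_0=n^2\alpha'$,
\begin{align}
m^{(t+1)}=F(m^{(t)}),\qquad
F(m)=\erf\Bigl(\frac{m^{n-1}}{\sqrt{2\alpha'}}\Bigr).
\label{eq:recursion}
\end{align}
By Eq.~\eqref{eq:main} and the Borel--Cantelli lemma, the actual overlap
$m^t(\bm S^{(t)})$ converges almost surely to $m^{(t)}$ for every $t$.

The signal-to-noise theory \cite{amari} reaches Eq.~\eqref{eq:recursion} by
treating the state as independent of the patterns that are not being recalled.
That is false for the actual state but true for a frozen one, and
Proposition~\ref{prop:path} passes from one to the other.

\subsection{Stationary state and storage capacity}

Write $m=\erf z$ with $z>0$. Then $F(m)-m$ has the sign of $g(z)-\alpha'$, where
\begin{align}
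g(z)=\frac{(\erf z)^{2p}}{2z^2}.
\end{align}
This function tends to zero at both ends of $(0,\infty)$. It satisfies
$zg'/g=2(p/\rho-1)$, where
\begin{align}
\rho(z)=\frac{\erf z}{z\erf'z}=\int_0^1e^{z^2(1-x^2)}\,dx
\label{eq:rho}
\end{align}
increases from $1$ to $\infty$. So $g$ increases up to the point $z_c$ with
$\rho(z_c)=p$ and decreases after it. Put $m_c=\erf z_c$ and
\begin{align}
\alpha'_{c,n}=g(z_c)=\max_{z>0}\frac{(\erf z)^{2(n-1)}}{2z^2}.
\label{eq:capacity}
\end{align}

Because $F$ is increasing on $[0,1]$, its orbits there are monotone. For
$\alpha'>\alpha'_{c,n}$ they all tend to zero. For $\alpha'<\alpha'_{c,n}$ there
are exactly two positive fixed points $m_u<m_s$. Orbits starting in $[0,m_u)$
tend to zero, and those starting in $(m_u,1]$ tend to $m_s$. Hence
$\alpha'_{c,n}$ is the storage capacity of Ref.~\cite{msm}.

Since $\erf z<1$, Eq.~\eqref{eq:capacity} is strictly decreasing in $n$. This
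proves the trend found numerically in Ref.~\cite{msm}. Appendix~\ref{app:D}
recovers the asymptotics given there:
\begin{align}
\alpha'_{c,n}&=\frac1{2\ln n}
\Bigl[1+O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\Bigr],\label{eq:large1}\\
1-m_c&=\frac1{2n\ln n}
\Bigl[1+O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\Bigr].\label{eq:large2}
\end{align}

\section{Discussion and Conclusion}
\label{sec:conclusion}

The effective dynamics rests on two separate facts. The shift turns the crosstalk
along a frozen trajectory into a martingale, which rules out retarded
self-interaction. For $n\ge3$ the patterns far outnumber the bits in a state, so
no state can distort the crosstalk covariance without condensing on a pattern.
The response of the network to a perturbation never has to be computed.

As in Ref.~\cite{msm}, we take $N\to\infty$ at fixed $n$ and $T$, and only then
let the time or the interaction order grow. Following the network through a whole
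cycle of $M$ steps would require estimates that are uniform in $T$, and we make
no claim about that regime.

\appendix

\section{Proof of Proposition \ref{prop:path}}
\label{app:A}

\subsection{Proof of Lemma \ref{lem:product}}

Consider first a single sequence of signs $\zeta^1,\dots,\zeta^L$. A \emph{rule}
chooses each $w^k$ as a function of $\zeta^1,\dots,\zeta^{k-1}$. For a set
$\mathcal U$ of weight sequences, let $\pi(\mathcal U,B)$ be the supremum of
$\PP(\sum_k\zeta^kw^k\in B)$ over the rules whose output always lies in
$\mathcal U$. Put $\pi=0$ if $\mathcal U$ is empty. We claim that, for any sets
$\mathcal U_i$ and $B_i$,
\begin{align}
\PP\Bigl(w_i\in\mathcal U_i,\ \sum_k\zeta_i^kw_i^k\in B_i\ \ \forall i\Bigr)
\le\prod_i\pi(\mathcal U_i,B_i).
\label{eq:game}
\end{align}
This is trivial for $L=0$. For $L\ge1$ the first weights $w_i^1$ are
deterministic. Let $\mathcal U_i'$ be the set of continuations of $w_i^1$ in
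$\mathcal U_i$. By induction on $L$, the probability conditional on the first
signs is at most $\prod_i\pi(\mathcal U_i',B_i-\zeta_i^1w_i^1)$. These factors
are independent. The mean of the $i$th is at most $\pi(\mathcal U_i,B_i)$,
because playing $w_i^1$ and then following one rule for each value of $\zeta^1$
is again a rule. This proves Eq.~\eqref{eq:game}.

Now let $\mathcal U$ be the set of $(\Sigma,\delta)$-admissible sequences. It
remains to show that $\pi(\mathcal U,B^\delta)\le\PP(v\in B)+\eta$ for small
$\delta$, uniformly in $L$, $\Sigma$ and $B$. We use the martingale central limit
theorem \cite[Theorem~2.3]{mcleish}: if the entries of a martingale difference
array are bounded by constants tending to zero, and the sums of their squares
converge uniformly to a constant $s^2$, then the row sums converge in law to
$\mathcal N(0,s^2)$.

If the bound fails, take counterexample rules with $\delta\to0$ and, by
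compactness, $\Sigma\to\Sigma_\infty$. The theorem applies to every linear
functional of $\sum_k\zeta^kw^k$. So this sum, like $v$, converges in law to
$\mathcal N(0,\Sigma_\infty)$. The limit has continuous marginals, so both
convergences are uniform over boxes (P\'olya's theorem). As
$\PP(v\in B^\delta\setminus B)=O(\delta)$, we have a contradiction.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:cov}}

Fix $i,\bm\sigma,\bm\sigma'$. Let
$z_\mu=N^{-1/2}\sum_{j\ne i}\xi_j^\mu\sigma_j$, define $z'_\mu$ likewise, and put
\begin{align}
Y_\mu=(z_\mu z'_\mu)^p\,\bm 1\bigl\{|z_\mu|,|z'_\mu|\le2\kappa\sqrt N\bigr\}.
\end{align}
The $Y_\mu$ are independent and identically distributed. Under the hypothesis on
the overlaps, and for $N\ge1/\kappa$, the sum in Eq.~\eqref{eq:cov} equals
$n^2N^{-p}\sum_{\mu\in I}Y_\mu$.

Integrating $\EE e^{sz_\mu}\le e^{s^2/2}$ over a Gaussian $s$ of variance $1/2$
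gives $\EE e^{z_\mu^2/4}\le\sqrt2$. Hence $Y_\mu$ is uniformly integrable. By the
bivariate central limit theorem,
$\EE Y_\mu-W(\bm\sigma\cdot\bm\sigma'/N)\to0$ along any sequence of states for
which $\bm\sigma\cdot\bm\sigma'/N$ converges, and so uniformly in the states.

Put $\lambda=6n^2N^{1-p}/\delta$. Since $p\ge2$, we can choose $\kappa$ so small
that
\begin{align}
|\lambda Y_\mu|\le\frac{6n^2}{\delta}(2\kappa)^{2p-2}|z_\mu z'_\mu|
\le\frac{z_\mu^2+z_\mu'^2}{16}.
\end{align}
Then $\EE[Y_\mu^2e^{|\lambda Y_\mu|}]$ is at most a constant $C=C(p)$. The
inequality $e^y\le1+y+y^2e^{|y|}$ gives
$\EE e^{\pm\lambda(Y_\mu-\EE Y_\mu)}\le e^{C\lambda^2}$, and therefore
\begin{align}
\PP\Bigl(\frac{n^2}{N^p}\Bigl|\sum_{\mu\in I}(Y_\mu-\EE Y_\mu)\Bigr|
>\frac\delta2\Bigr)\le2e^{-3N+CM\lambda^2}.
\end{align}
Here $M\lambda^2=O(N^{2-p})$ is bounded. A union bound over the $N4^N$ choices of
$i,\bm\sigma,\bm\sigma'$ finishes the proof. \hfill$\square$

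\subsection{The path probability}

Take $\delta$ from Lemma~\ref{lem:product}, with $d=T$ and all variances $R_0$.
Let $I$ be the set of $\mu$ with $\mu+1\notin\{0,\dots,T,\nu\}$. It is contained
in $\{T,\dots,M-2\}$ and omits at most $T+2$ indices. Let $\mathcal L$ be the
event of Lemma~\ref{lem:cov} for this $I$, with tolerance $\delta/2$.

The histories $x_1,\dots,x_N$ specify the initial state and the patterns
$\bm\xi^0,\dots,\bm\xi^T,\bm\xi^\nu$, and we condition on these data. They also
specify a trajectory $\bm\sigma^{(0)},\dots,\bm\sigma^{(T)}$. Define vectors in
$\RR^T$, indexed by $t<T$, by
\begin{gather}
w_i^\mu=\bigl(u_i^\mu(\bm\sigma^{(t)})\bigr)_{t},\qquad
y_i=\sum_{\mu\in I}\xi_i^{\mu+1}w_i^\mu,\notag\\
\phi_i=\bigl(\xi_i^{t+1}n(m^{(t)})^p+\theta_i^{(t)}\bigr)_{t}.
\end{gather}
Let $B_i$ be the box of vectors $v$ such that
$\sgn(\phi_i^{(t)}+v^{(t)})=\sigma_i^{(t+1)}$ for all $t<T$.

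Run through $I$ in increasing order. The signs $\xi_i^{\mu+1}$ are still
independent and uniform. The weight $w_i^\mu$ depends only on $\bm\xi^\mu$, which
either belongs to the data or supplied the signs of the previous step. We are
therefore in the setting of Lemma~\ref{lem:product}.

Suppose that the event in Eq.~\eqref{eq:path} occurs, with $\kappa$ small and $N$
large. By Eqs.~\eqref{eq:cov} and~\eqref{eq:good} and the continuity of $W$,
every sequence $(w_i^\mu)_{\mu\in I}$ is $(R,\delta)$-admissible. The terms of
Eq.~\eqref{eq:field} with $\mu\notin I$ are the signal $\mu=t$ and at most $T+1$
others. Hence, by Eq.~\eqref{eq:good},
\begin{multline}
|h_i^{(t)}-\phi_i^{(t)}-y_i^{(t)}|\\
\le np\Bigl(\kappa+\frac1N\Bigr)+n(T+1)\Bigl(\kappa+\frac1N\Bigr)^p\le\delta,
\label{eq:remainder}
\end{multline}
and so $y_i\in B_i^\delta$. Lemma~\ref{lem:product} now bounds the conditional
probability of the event by $\prod_i[\PP(v\in B_i)+\eta]$, with
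$v\sim\mathcal N(0,R)$.

The probability of the data is a product over sites. Its $i$th factor is at most
one, and multiplying it by $\PP(v\in B_i)$ gives $P_i(x_i)$. This proves
Eq.~\eqref{eq:path}. \hfill$\square$

\section{Proof of Proposition \ref{prop:main}}
\label{app:B}

We prove (i) by induction on $T$. For $T=0$ the histories are independent with
laws $P_i$, and the claim is Hoeffding's inequality.

Let $T\ge1$. Choose $\eta>0$ with
\begin{align}
e^{\epsilon^2/2}+2^{2T+3}e^{2\epsilon}\eta\le e^{3\epsilon^2/4},
\end{align}
and take $\kappa$ from Proposition~\ref{prop:path}. Apply the induction
hypothesis to the observables $S^{(t)}S^{(t')}$ and $\xi^\nu S^{(t)}$, for all
$t,t'<T$ and all $\nu$. Their effective averages are given by
Eqs.~\eqref{eq:parameters} and~\eqref{eq:orthogonal}. There are only polynomially
many of them, so $\mathcal E_\kappa$ fails with exponentially small probability.

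Put $\tilde f_i=f_i-\langle f_i\rangle_i$. Then $|\tilde f_i|\le2$, and
$\langle e^{\epsilon\tilde f_i}\rangle_i\le e^{\epsilon^2/2}$ by Hoeffding's
lemma. Multiply Eq.~\eqref{eq:path} by $\exp[\epsilon\sum_i\tilde f_i(x_i)]$ and
sum over all histories:
\begin{align}
\EE\bigl[e^{\epsilon\sum_i\tilde f_i(X_i)}
\bm 1_{\mathcal E_\kappa\cap\mathcal L}\bigr]
&\le\prod_i\bigl[\langle e^{\epsilon\tilde f_i}\rangle_i
+2^{2T+3}e^{2\epsilon}\eta\bigr]\notag\\
&\le e^{3\epsilon^2N/4}.
\label{eq:chernoff}
\end{align}
By Markov's inequality, the probability that $\mathcal E_\kappa\cap\mathcal L$
occurs and $\sum_i\tilde f_i(X_i)>\epsilon N$ is at most $e^{-\epsilon^2N/4}$.
The same holds for $-f_i$, which proves (i).

If the external field is the same at all sites, the histories are exchangeable.
Then $\EE f(X_i)$ is the expectation of the site average of $f$, and (ii) follows
from (i). The remaining case of (ii) is treated in Appendix~\ref{app:C}.
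\hfill$\square$

\section{Site-dependent external fields}
\label{app:C}

We pass from site averages to one prescribed site, labeled $1$, by an exact
symmetry. Let $|\theta_i^{(t)}|\le\Theta$ and $T\ge1$. Passing to subsequences,
we may assume that $m^{(t)}$, $q^{(t,t')}$ and $\theta_1^{(t)}$ converge. Let
$\gamma$ be the limit of $\mathcal N(0,R/2)$ on $\RR^T$.

The law $\gamma$ is nondegenerate. Indeed, suppose that the limit of $R$ is
positive definite on the times before $t$. Given $S^{(0)}$, every value of
$(S^{(1)},\dots,S^{(t)})$ then has effective probability bounded below, uniformly
in $i$ and in large $N$. So the limit of $q$ is positive definite on the times up
to $t$. By Eq.~\eqref{eq:W} and the Schur product theorem, so is the limit of
$R$.

\subsection{Clamping the site}

Fix signs $s^{(0)},\dots,s^{(T)}$. Let $\mathcal C$ be an event of positive
probability that prescribes $S_1^{(0)}=s^{(0)}$ and the values of
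$\xi_1^0,\dots,\xi_1^T$. From now on, force $S_1^{(t)}=s^{(t)}$ for
$1\le t\le T$ by a sufficiently large external field, which part (i) allows. This
changes $m$ and $q$ by $o(1)$, by induction on time, because Gaussian orthant
probabilities are uniformly continuous in the mean and covariance when the
variances are fixed. On $\mathcal C$, the original site follows $s$ exactly when,
in the clamped network, $h_1^{(t)}$ computed with the original $\theta_1^{(t)}$
has sign $s^{(t+1)}$ for all $t<T$.

Split $\{T+1,\dots,M-1\}$ into two intervals $\mathcal A$ and $\mathcal B$ whose
lengths differ by at most one. Put
\begin{align}
a_i^{(t)}=\sum_{\mu:\ \mu,\mu+1\in\mathcal A}\xi_i^{\mu+1}u_i^\mu(\bm S^{(t)}),
\end{align}
and define $b_i^{(t)}$ in the same way from $\mathcal B$. The remaining $T+3$
terms of the sum in Eq.~\eqref{eq:field} are each bounded by $n$. As in
Eq.~\eqref{eq:remainder}, they add up to $\xi_i^{t+1}n(m^{(t)})^p+o(1)$ in
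probability. So it suffices to show that the law $\Lambda$ of $(a_1,b_1)$ given
$\mathcal C$ converges to $\gamma\otimes\gamma$.

For fixed boxes $U$ and $V$, we have in probability
\begin{multline}
\frac1N\#\{j:S_j^{(0)}=s^{(0)},\ a_j\in U,\ b_j\in V\}\\
\to\PP(S^{(0)}=s^{(0)})\,\gamma(U)\gamma(V).
\label{eq:blocks}
\end{multline}
To see this, take $\nu=T$ and enlarge each history. Record whether $a_j^{(t)}$
lies below, in or above the $t$th side of $U$, and do the same for $b_j^{(t)}$
and $V$. In Appendix~\ref{app:A}, a frozen history now confines
$(y_j,a_j,b_j)\in\RR^{3T}$ to the $\delta$-neighborhood of a box. Apply
Lemma~\ref{lem:cov} to $I$ and to the index sets of the two blocks. It shows that
the weights of this sum are admissible for the covariance of $(a+b,a,b)$, where
$a$ and $b$ are independent with law $\mathcal N(0,R/2)$. Lemma~\ref{lem:product}
with $d=3T$ then gives Eq.~\eqref{eq:path} for the enlarged histories. They take
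boundedly many values, so the estimate \eqref{eq:chernoff} applies and gives
Eq.~\eqref{eq:blocks}.

\subsection{Exchanging half of two rows}

We show by induction on $k\le T$ that
$\Lambda(U\times V)\to\gamma(U)\gamma(V)$ for boxes that restrict only the times
$t<k$. The case $k=0$ is trivial. For $k\ge1$, let $U,U',V$ be such boxes, and
suppose that the sides of $U$ and $U'$ lie in $[-r,r]$ for $t<k-1$. Let $V^*$ be
the box defined by
\begin{align}
s^{(t+1)}b^{(t)}>r+\Theta+n(T+3)\qquad(t<k-1).
\end{align}
For $j\ne1$, let $\mathcal D_j(U,U')$ be the event that $\mathcal C$ occurs,
$S_j^{(0)}=s^{(0)}$, $(a_1,b_1)\in U\times V$ and $(a_j,b_j)\in U'\times V^*$.

Interchange $\xi_1^\mu$ and $\xi_j^\mu$ for all $\mu\in\mathcal A$, which
preserves probability. At any state with $S_1=S_j$, this interchanges $a_1$ and
$a_j$, and it leaves $b_1$, $b_j$ and the fields of all other sites unchanged. On
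$\mathcal D_j(U,U')$, the choice of $V^*$ makes site $j$ follow $s$ up to time
$k-1$, whether it receives $a_j$ or $a_1$. By induction on time, the states
$\bm S^{(0)},\dots,\bm S^{(k-1)}$ are unchanged. So the interchange maps
$\mathcal D_j(U,U')$ onto $\mathcal D_j(U',U)$, and the two events have equal
probability.

Average this identity over $j$, use Eq.~\eqref{eq:blocks}, and cancel the
positive constant $\PP(\mathcal C)\PP(S^{(0)}=s^{(0)})\gamma(V^*)$. We obtain
\begin{align}
\Lambda(U\times V)\gamma(U')-\Lambda(U'\times V)\gamma(U)\to0.
\label{eq:swap}
\end{align}
Take $U'$ to have sides $[-r,r]$ for $t<k-1$ and $\RR$ otherwise. By the
induction hypothesis $\Lambda(U'\times\RR^T)\to\gamma(U')$, and
$\gamma(U')\to1$ as $r\to\infty$. For a general box $U$ restricting the times
$t<k$, apply Eq.~\eqref{eq:swap} to $U\cap U'$ and let $r\to\infty$. This gives
\begin{align}
\Lambda(U\times V)-\gamma(U)\Lambda(\RR^T\times V)\to0.
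\end{align}
The same argument with the blocks interchanged gives
$\Lambda(\RR^T\times V)\to\gamma(V)$. This completes the induction and the proof
of (ii). \hfill$\square$

\section{Large interaction order}
\label{app:D}

By Eq.~\eqref{eq:rho}, the condition $\rho(z_c)=p$ reads
$\sqrt\pi\,m_ce^{z_c^2}=2pz_c$. As $n\to\infty$ we have $z_c\to\infty$ and
$m_c\to1$, so $z_c^2=\ln n+O(\ln\ln n)$. The Gaussian tail estimate gives
\begin{align}
1-m_c=\frac{e^{-z_c^2}}{\sqrt\pi\,z_c}\bigl[1+O(z_c^{-2})\bigr]
=\frac{1+O(z_c^{-2})}{2pz_c^2},
\end{align}
which is Eq.~\eqref{eq:large2}. It follows that $m_c^{2p}=1+O(1/\ln n)$.
Substituting this into $\alpha'_{c,n}=m_c^{2p}/(2z_c^2)$ gives
Eq.~\eqref{eq:large1}.

\end{document}
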